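\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\title{The Price of Not Knowing the Intensity\\ in the Continuous-Time Parking Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A driver may stop at the arrivals of a Poisson process whose intensity she has to learn on the way. Her reward is an arbitrary nonnegative function of the position and of an independent mark of the chosen lot. We ask by what factor a driver who knows the intensity can outperform her, in the worst case over all reward functions. For a gamma prior with shape parameter $\alpha>0$ we show that this factor is exactly
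\[
1+\frac{(\alpha+1)^{\alpha+1}e^{-(\alpha+1)}}{\Gamma(\alpha+2)},
\]
which is less than $1+1/e$. If the logarithm of the intensity has a log-concave prior density, then the factor is at most $2$, and $2$ is the best constant for this class. For arbitrary priors it is at most $3$: an explicit prior-free rule earns a third of what a prophet earns, at every intensity. Rules that do not learn admit no constant factor, even among gamma priors.
\end{abstract}
\begin{center}\footnotesize
  \begin{tabular}{r@{ : }p{10cm}}
      {\itshape 2020 MSC} & Primary: 60G40; secondary: 62L15, 62C10, 93E35.\\
      {\itshape Keywords} & optimal stopping, parking problem, Bayesian learning, value of information, prophet inequality.
  \end{tabular}
\end{center}

\section*{Introduction}

In the parking problem a driver moves along a one-way street and has to accept or reject each free lot on the spot. The free lots form a Poisson process. If its intensity is unknown, then the lots that the driver rejects are also her only data. \cite{ABT} model the intensity as a gamma distributed random variable $\Lambda$ and characterize the Bayes optimal rule by an infinite system of ODEs, which they solve numerically.

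This describes how to learn while searching, but it leaves open how much is lost by having to learn. The natural benchmark is an \emph{informed} driver, who is told $\Lambda$ at the start and otherwise plays the same game. It is not obvious that the loss can be bounded at all. The street is driven only once, and its best lots may come before anything has been learned.

We measure the payoff by the reward of the chosen lot, for instance the amount saved in comparison with a parking garage. The reward may depend in an arbitrary way on the position of the lot and on an independent mark, such as its price. Let $W$ be the Bayes value and $V$ the expected value of the informed driver. We call the supremum of $V/W$ over all reward functions the \emph{price of not knowing the intensity}. It depends only on the prior.

Our main result is a closed formula for this price for every gamma prior, although neither $V$ nor $W$ is explicit for a general reward function. The price is always below $1+1/e$, and for a large shape parameter $\alpha$ it is about $1+(2\pi\alpha)^{-1/2}$. The same method gives the sharp bound $2$ for the priors under which $\log\Lambda$ has a log-concave density. In both cases the worst streets are those on which the entire advantage of the informed driver arises at the \emph{first} free lot. For arbitrary priors we prove the bound $3$, even against a prophet who sees all lots in advance. We do not know whether the bound $2$ holds for every prior.

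The proof of the sharp bounds does not solve the HJB equation. We charge the informed driver the Bayesian continuation value at the lot she takes. A correlation inequality then bounds $V-W$ by the weighted bias of the posterior mean of $\Lambda$ at that lot. Finally, we bound this bias by a quantity that involves only the first free lot.

\textbf{Comparison with the literature. }
The parking problem goes back to \cite{MM}; for continuous time see \cite{ST}. Bayesian versions are treated by \cite{Tamaki} and \cite{ABT}, and \cite{Bruss} solves a best choice problem with unknown Poisson intensity. These works are concerned with the form of the optimal rule. Comparisons with an informed agent are available for particular objectives. \cite{AT} obtain logarithmic regret when the distance to the target is minimized in many rounds. \cite{Paindaveine} finds the asymptotic minimax regret for stopping on the last success with unknown success probability. \cite{FVR} give worst-case guarantees for a dynamic pricing heuristic with a prior on the arrival rate and identically distributed customers. We are not aware of an earlier sharp bound on the value of knowing the intensity that is uniform over reward functions.

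Our results have the form of the prophet inequality of \cite{KS}, which gives the factor $2$ for independent rewards. \cite{Allaart} treats Poisson arrivals, and \cite{BJM} study one instance at two sampling rates; in both papers the rate is known. An unknown intensity makes the rewards dependent, so these results do not apply. \cite{EFGT} also use a better informed online agent as a benchmark, with the arrival order as the unknown. Two of our tools are borrowed. Charging the continuation value is the martingale duality of optimal stopping, see \cite{Rogers} and \cite{BSS}. The rule for arbitrary priors adapts the single-sample rule of \cite{RWW}, with the first gap between lots taking the place of the sample.

\section{Model and main results}\label{sec:model}

Let the street be $[0,\infty)$. A \emph{prior} is a probability measure $\mu$ on $(0,\infty)$. Let $\Lambda$ have law $\mu$ and, given $\Lambda=\la$, let $N$ be a Poisson process with intensity $\la$ and jump times $T_1<T_2<\dots$ The $j$-th free lot carries a mark $X_j$. The marks are uniform on $[0,1]$ and independent of each other and of $(\Lambda,N)$. We write $P_\la$ for the law given $\Lambda=\la$. Under $P_\la$ the points $(T_j,X_j)$ form a Poisson process on $[0,\infty)\times[0,1]$ whose intensity measure is $\la$ times the area.

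A \emph{reward function} is a bounded Borel function $g:[0,\infty)\times[0,1]\to[0,\infty)$ that is not a.e.\ zero and vanishes for $t>H$, for some $H<\infty$. The driver knows $g$, and the $j$-th lot is worth $G_j:=g(T_j,X_j)$. Let $\cT$ be the set of possibly randomized stopping times of the marked process with values in $\{T_1,T_2,\dots\}\cup\{\infty\}$. For $\tau\in\cT$ we put $G(\tau):=G_j$ on $\{\tau=T_j\}$ and $G(\infty):=0$. The Bayes value and the informed value are
\[
W:=\sup_{\tau\in\cT}\int \IE_\la [G(\tau)]\,\mu(d\la),\qquad
V:=\int \sup_{\tau\in\cT}\IE_\la [G(\tau)]\,\mu(d\la).
\]
Note that $0<W\le V\le \IE[\max_j G_j]$. The price of not knowing the intensity is
\[
\kappa(\mu):=\sup_g \frac{V}{W},
\]
where $g$ ranges over all reward functions. For $\nu>0$ let $\Gamma_\nu$ be gamma distributed with shape $\nu$ and rate $1$. Integration by parts gives
\begin{align}\label{eq:q}
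q(\nu):=\IE\Big(1-\frac{\Gamma_\nu}{\nu}\Big)^+=P(\Gamma_\nu\le\nu)-P(\Gamma_{\nu+1}\le \nu)=\frac{\nu^\nu e^{-\nu}}{\Gamma(\nu+1)}.
\end{align}

Our main result is the following.

\begin{thm}\label{thm:gamma}
Let $\mu$ be the gamma distribution with shape $\alpha>0$ and rate $\beta>0$. Then
\[
\kappa(\mu)=1+q(\alpha+1).
\]
\end{thm}

The function $q$ is strictly decreasing, since $(\ln q)'(\nu)=\ln\nu-\IE\ln\Gamma_{\nu+1}$ and, by Jensen's inequality, $\IE\ln\Gamma_{\nu+1}>-\ln\IE[1/\Gamma_{\nu+1}]=\ln\nu$. Hence $\kappa(\mu)<1+1/e$ for all gamma priors. Stirling's formula yields $\kappa(\mu)=1+(2\pi\alpha)^{-1/2}+O(\alpha^{-3/2})$ as $\alpha\to\infty$. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{The price of not knowing the intensity for gamma priors.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
$\alpha$ & $\downarrow0$ & $1$ & $2$ & $5$ & $10$ & $100$\\
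\midrule
$\kappa(\mu)$ & $1.368$ & $1.271$ & $1.224$ & $1.161$ & $1.119$ & $1.040$\\
\bottomrule
\end{tabular}
\end{table}

We call a prior \emph{geometrically log-concave} if $\ln\Lambda$ has a log-concave density. Examples are the gamma, inverse gamma, lognormal, Weibull, Pareto, uniform and log-uniform distributions.

\begin{thm}\label{thm:two}
Every geometrically log-concave prior satisfies $\kappa(\mu)\le2$. The supremum of $\kappa(\mu)$ over these priors is equal to $2$.
\end{thm}

\begin{thm}\label{thm:three}
For every reward function there is a rule $\tau^\circ\in\cT$ such that
\[
P_\la\big(G(\tau^\circ)>y\big)\ge\tfrac13\,P_\la\big(\max_j G_j>y\big)\qquad\text{for all }\la>0\text{ and }y\ge0.
\]
In particular, $\IE[\max_jG_j]\le 3W$ and $\kappa(\mu)\le3$ for every prior.
\end{thm}

Section~\ref{sec:bias} bounds $V-W$ by the bias of the posterior mean. In Section~\ref{sec:upper} we deduce the upper bounds in Theorems~\ref{thm:gamma} and~\ref{thm:two}, and in Section~\ref{sec:sharp} we show that they are sharp. Theorem~\ref{thm:three} is proved in Section~\ref{sec:three}. Section~\ref{sec:nolearn} treats rules that do not learn. Before turning to the proofs we describe the scope of the model.

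\begin{rem}
The upper bounds on $V/W$ extend to all Borel functions $g\ge0$, by monotone convergence applied to $(g\wedge n)\one_{\{t\le n\}}$. An intensity $\Lambda\rho(t)$ with a known positive continuous function $\rho$ is covered by a time change. Costs that depend on the number of observed lots, which \cite{ABT} also allow, are not covered.
\end{rem}

\begin{exa}
Let the cost of parking at $t$ be $c(t)\in[0,\bar c]$, with $c(t)=\bar c$ for large $t$. An example is the distance to a target, capped at the cost $\bar c$ of a garage. Put $g=\bar c-c$. The minimal expected costs are $\bar c-W$ for the learning driver and $\bar c-V$ for the informed one. For a gamma prior with $\alpha\ge1$, the learning driver thus realizes more than $78\%$ of the informed driver's savings, whatever the shape of $c$.
\end{exa}

\begin{exa}
Let $g(t,\cdot)$ be the quantile function of a distribution $F_t$ on $[0,\infty)$. Then the model describes the sale of an asset to offers that arrive at an unknown rate, an offer at time $t$ having law $F_t$. Deadlines, discounting and seasonal effects can be included in $F_t$.
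\end{exa}

\section{Regret and the bias of the posterior mean}\label{sec:bias}

In this section $g$ is a fixed reward function and $\mu$ has a finite mean. We repeatedly use Chebyshev's association inequality: two functions of one real random variable have a nonnegative covariance if they are monotone in the same direction, and a nonpositive one if they are monotone in opposite directions.

Let $(t,k)\in(0,\infty)\times\IN_0$ or $(t,k)=(0,0)$. Given the observations up to $t$, with $N_t=k$, the law of $\Lambda$ is $\mu_{t,k}(d\la)\propto\la^ke^{-\la t}\mu(d\la)$. We denote its mean by $\ell(t,k)$. Then
\begin{align}\label{eq:sizebias}
\la\,\mu_{t,k}(d\la)=\ell(t,k)\,\mu_{t,k+1}(d\la).
\end{align}
Hence $\mu_{t,k}$ is stochastically nondecreasing in $k$, and $\ell(t,k)$ is nondecreasing in $k$. In its own filtration, $N$ is a pure birth process with intensity $\ell(t,N_{t-})$, see \cite{Bremaud}. We write $\IE_{t,k}$ for the expectation given $N_t=k$.

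Let $w(t,k)$ be the Bayes value of the lots after $t$, given $N_t=k$. Thus $W=w(0,0)$, and $w(t,k)=0$ for $t\ge H$. The \emph{surplus} of the $j$-th lot is
\[
S_j:=\big(G_j-w(T_j,j)\big)^+.
\]

\begin{lemm}\label{lem:w}
We have $w(t,k)=\IE_{t,k}\sum_{j>k}S_j$, and it is optimal to take the first lot with $S_j>0$. Moreover, $w(t,k)$ is nondecreasing in $k$ and nonincreasing in $t$, and $\IE[w(T_1,1)]\le W$.
\end{lemm}
\begin{proof}
The sequence $(T_j,j,X_j)$ is a Markov chain, and the rewards are bounded and eventually zero. The Bellman equation (see \cite{CRS}) reads
\[
w(t,k)=\IE_{t,k}\max\{G_{k+1},w(T_{k+1},k+1)\}=\IE_{t,k}\big[S_{k+1}+w(T_{k+1},k+1)\big].
\]
In particular $\IE[w(T_1,1)]\le W$. Iterating, and using that $w(T_j,j)\to0$ boundedly, we get the series representation. It shows that $\sum_{i\le j}S_i+w(T_j,j)$ is a uniformly integrable martingale. When stopped at the first $j$ with $S_j>0$, this martingale equals the reward received. So this rule is optimal.

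Next, start $N$ in the state $(t,k+1)$ and a second count $N'$ in $(t,k)$. Let $N'$ register a lot at $s$ with probability $\ell(s,N'_{s-})/\ell(s,N_{s-})$. This ratio is at most one because $N'\le N$. The registered lots have the law of the lots seen from $(t,k)$. A driver in the state $(t,k+1)$ can therefore imitate every rule available in $(t,k)$, and so $w(t,k+1)\ge w(t,k)$. Finally, for $s<t$ the series representation gives $w(s,k)\ge\IE_{s,k}[w(t,N_t)]\ge w(t,k)$.
\end{proof}

Let $v(t,\la)$ be the value function for the prior $\delta_\la$. By thinning, it is nondecreasing in $\la$. Lemma~\ref{lem:w}, applied to $\delta_\la$, shows that the informed driver attains $V$ by taking the first lot in the set $A_\Lambda$, where
\[
A_\la:=\{(t,x):g(t,x)>v(t,\la)\}.
\]
From now on $\tau^*$ denotes the position of this lot. We will use only two of its properties: each set $A_\la$ is deterministic, and the sets shrink as $\la$ grows.

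We now express the future surplus per unit of intensity. Let $Z_z$ denote a Poisson variable with mean $z$, and define
\begin{align*}
\sigma(t,k)&:=\int_0^1\big(g(t,x)-w(t,k+1)\big)^+dx,\\
b(t,k,\la)&:=\int_t^\infty\IE\big[\sigma(s,k+Z_{\la(s-t)})\big]\,ds,\\
B(t,k)&:=\int b(t,k,\la)\,\mu_{t,k+1}(d\la).
\end{align*}
These functions are bounded and vanish for $t>H$. By the compensation formula,
\begin{align}\label{eq:lab}
\IE_\la\Big[\sum_{j>k}S_j\,\Big|\,N_t=k\Big]=\la\, b(t,k,\la).
\end{align}
Together with Lemma~\ref{lem:w} and \eqref{eq:sizebias} this gives
\begin{align}\label{eq:wB}
w(t,k)=\ell(t,k)B(t,k).
\end{align}
By Lemma~\ref{lem:w}, $\sigma$ is nonincreasing in $k$. Hence $b$ is nonincreasing in $k$ and in $\la$. Since $\mu_{t,k+1}$ is stochastically nondecreasing in $k$, the function $B$ is nonincreasing in $k$ as well.

The next lemma is the key step. It uses that an informed driver who has already stopped tends to face a small intensity, where $b$ is large.

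\begin{lemm}\label{lem:corr}
We have $\IE\big[\Lambda\, b(\tau^*,N_{\tau^*},\Lambda);\tau^*<\infty\big]\ge\IE\big[\Lambda\, B(\tau^*,N_{\tau^*});\tau^*<\infty\big]$.
\end{lemm}
\begin{proof}
Define the measure $Q$ by $dQ=(\Lambda/\IE\Lambda)\,dP$. Under $Q$, the law of $\Lambda$ given the observations up to $t$ is $\mu_{t,N_t+1}$, while the law of the lots given $\Lambda$ is unchanged. Thus
\begin{align}\label{eq:BQ}
B(t,k)=\IE^Q\Big[\int_t^\infty\sigma(s,N_s)\,ds\,\Big|\,N_t=k\Big].
\end{align}
Let $\cF_j$ be generated by $(T_i,X_i)_{i\le j}$, and let $Y:=\int_0^\infty\sigma(s,N_s)\,ds$. Consider the bounded martingales
\begin{align*}
Y_j&:=\IE^Q[Y\mid\cF_j]=\int_0^{T_j}\sigma(s,N_s)\,ds+B(T_j,j),\\
\tilde Y_j&:=\IE^Q[Y\mid\cF_j,\Lambda]=\int_0^{T_j}\sigma(s,N_s)\,ds+b(T_j,j,\Lambda).
\end{align*}
Put $d_j:=\tilde Y_j-Y_j$ and $I_j:=\one_{\{\tau^*\le T_j\}}$, with $I_0:=0$. We have to show that $\sum_{j\ge1}(I_j-I_{j-1})d_j$ has a nonnegative expectation under $Q$. Summation by parts gives
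\[
\sum_{j=1}^m(I_j-I_{j-1})d_j=\sum_{j=1}^{m-1}I_j(d_j-d_{j+1})+I_md_m.
\]
The left-hand side is bounded uniformly in $m$, and $d_m\to0$ boundedly. It therefore suffices to show $\IE^Q[I_j(d_j-d_{j+1})]\ge0$ for each $j\ge1$. Since $I_j$ is a function of $\Lambda$ and the first $j$ lots, we have $\IE^Q[I_j(\tilde Y_j-\tilde Y_{j+1})]=0$. So the claim reduces to
\begin{align}\label{eq:cov}
\IE^Q\big[I_j(Y_{j+1}-Y_j)\big]\ge0.
\end{align}

Condition on $\cF_j$. Then $Y_{j+1}$ equals a constant plus $y(T_{j+1})$, where
\[
y(t):=\int_{T_j}^t\sigma(s,j)\,ds+B(t,j+1),\qquad t\ge T_j.
\]
The function $y$ is nondecreasing. Indeed, for $t<t'$, equation \eqref{eq:BQ} and the monotonicity of $\sigma$ and $B$ in the count imply
\begin{align*}
B(t,j+1)&=\IE^Q\Big[\int_t^{t'}\sigma(s,N_s)\,ds+B(t',N_{t'})\,\Big|\,N_t=j+1\Big]\\
&\le\int_t^{t'}\sigma(s,j)\,ds+B(t',j+1).
\end{align*}
Given $\cF_j$ and $\Lambda$, the gap $T_{j+1}-T_j$ is exponential with rate $\Lambda$. Hence $\IE^Q[Y_{j+1}\mid\cF_j,\Lambda]$ is nonincreasing in $\Lambda$, and its mean given $\cF_j$ is $Y_j$. The indicator $I_j$ is also nonincreasing in $\Lambda$, because the sets $A_\la$ shrink. Chebyshev's inequality, applied conditionally on $\cF_j$, yields \eqref{eq:cov}.
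\end{proof}

\begin{prop}\label{prop:bias}
We have
\[
V-W\le\IE\big[\big(\ell(\tau^*,N_{\tau^*})-\Lambda\big)B(\tau^*,N_{\tau^*});\ \tau^*<\infty\big].
\]
\end{prop}
\begin{proof}
Since $G_j\le w(T_j,j)+S_j$ and all surpluses are nonnegative,
\[
V=\IE[G(\tau^*)]\le\IE\big[w(\tau^*,N_{\tau^*});\tau^*<\infty\big]+\IE\sum_{j:\,T_j\le\tau^*}S_j.
\]
Under each $P_\la$ the time $\tau^*$ is a stopping time. Lemma~\ref{lem:w}, the strong Markov property and \eqref{eq:lab} give
\[
W=\IE\sum_{j\ge1}S_j=\IE\sum_{j:\,T_j\le\tau^*}S_j+\IE\big[\Lambda\,b(\tau^*,N_{\tau^*},\Lambda);\tau^*<\infty\big].
\]
Subtract the two relations, and apply Lemma~\ref{lem:corr} and \eqref{eq:wB}.
\end{proof}

\section{The upper bounds}\label{sec:upper}

We first average the bias in Proposition~\ref{prop:bias} over the number of rejected lots. Let $a_\la(t)\in[0,t]$ be the area of $A_\la\cap([0,t]\times[0,1])$, and put
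\[
\bar\ell(t,\la):=\IE\big[\ell\big(t,1+Z_{\la(t-a_\la(t))}\big)\big].
\]

\begin{lemm}\label{lem:first}
Suppose that $\mu$ has a finite mean and that $\bar\ell(t,\la)<\infty$ for all $t,\la>0$. Then
\begin{align}\label{eq:first}
V-W\le\IE\left[\frac{\big(\bar\ell(\tau^*,\Lambda)-\Lambda\big)^+}{\ell(\tau^*,1)}\,w(\tau^*,1);\ \tau^*<\infty\right].
\end{align}
\end{lemm}
\begin{proof}
Under $P_\la$ the lots outside $A_\la$ are independent of the lots inside, and hence of $\tau^*$. Given $\Lambda=\la$ and $\tau^*=t$, the count $N_t$ is therefore distributed as $1+Z_{\la(t-a_\la(t))}$. Recall that $\ell(t,\cdot)$ is nondecreasing and that $B(t,\cdot)$ is nonnegative and nonincreasing. By Chebyshev's inequality,
\begin{align*}
\IE_\la\big[(\ell(t,N_t)-\la)B(t,N_t)\mid\tau^*=t\big]
&\le\big(\bar\ell(t,\la)-\la\big)\,\IE_\la\big[B(t,N_t)\mid\tau^*=t\big]\\
&\le\big(\bar\ell(t,\la)-\la\big)^+B(t,1).
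\end{align*}
The claim follows from Proposition~\ref{prop:bias} and \eqref{eq:wB}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gamma}]
For the gamma prior we have $\ell(t,k)=(\alpha+k)/(\beta+t)$. Thus
\[
\frac{\bar\ell(t,\la)-\la}{\ell(t,1)}=\frac{\alpha+1+\la(t-a_\la(t))-\la(\beta+t)}{\alpha+1}=1-\frac{\la(\beta+a_\la(t))}{\alpha+1}.
\]
Moreover $w(t,1)\le w(a_\la(t),1)$ whenever $a_\la(t)>0$, by Lemma~\ref{lem:w}. Hence the integrand in \eqref{eq:first} is a.s.\ at most $f(\Lambda,a_\Lambda(\tau^*))$, where
\[
f(\la,s):=\Big(1-\frac{\la(\beta+s)}{\alpha+1}\Big)^+w(s,1)\ge0.
\]
Under $P_\la$ and on $\{\tau^*<\infty\}$, the variable $a_\la(\tau^*)$ has the density $\la e^{-\la s}$ restricted to $(0,a_\la(\infty))$. This is bounded by the density of $T_1$, and so
\[
V-W\le\IE\big[f(\Lambda,T_1)\big].
\]
Given $T_1$, the intensity is gamma distributed with shape $\alpha+1$ and rate $\beta+T_1$. Therefore $\Lambda(\beta+T_1)$ is independent of $T_1$ and distributed as $\Gamma_{\alpha+1}$. With \eqref{eq:q} and Lemma~\ref{lem:w} we conclude
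\[
V-W\le q(\alpha+1)\,\IE[w(T_1,1)]\le q(\alpha+1)\,W.\qedhere
\]
\end{proof}

For the larger class of priors we need to know that one additional lot cannot raise the posterior mean by much.

\begin{lemm}\label{lem:increment}
If $\mu$ is geometrically log-concave, then $\ell(t,k+1)\le\ell(t,k)+1/t$ for all $t>0$ and $k\in\IN_0$.
\end{lemm}
\begin{proof}
Let $h$ be the density of $\ln\Lambda$. Under $\mu_{t,k}$, the variable $\ln(t\Lambda)$ has a density proportional to $\exp(ky-e^y)\,h(y-\ln t)$. Since $h$ is log-concave, this family increases with $t$ in the likelihood ratio order. Consequently $t\mapsto t\,\ell(t,k)$ is nondecreasing. Let $s^2$ be the variance of $\mu_{t,k}$. Differentiation under the integral gives $\partial_t\ell(t,k)=-s^2$, and thus $\ell(t,k)-ts^2\ge0$. By \eqref{eq:sizebias},
\[
\ell(t,k+1)-\ell(t,k)=\frac{s^2}{\ell(t,k)}\le\frac1t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
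Assume first that $\mu$ has a finite mean. Lemma~\ref{lem:increment} implies
\[
\bar\ell(t,\la)\le\ell(t,1)+\frac{\la(t-a_\la(t))}{t}\le\ell(t,1)+\la.
\]
So the fraction in \eqref{eq:first} is at most one. Since $\tau^*\ge T_1$, Lemma~\ref{lem:w} yields
\[
V-W\le\IE[w(\tau^*,1);\tau^*<\infty]\le\IE[w(T_1,1)]\le W.
\]
For general $\mu$, condition on $\{\Lambda\le n\}$. The conditioned priors are geometrically log-concave and converge to $\mu$ in total variation. As $g$ is bounded, the corresponding values converge to $V$ and $W$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

The extremal streets consist of two parts. At the far end there is a very short stretch with a very large reward, which is worth about $\Lambda$ to a driver who gets there. Before it, each lot offers just the posterior mean of $\Lambda$ that a driver would hold if this lot were her first one. These offers are of no use to the learning driver, but the informed driver can pick the favorable ones.

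\begin{prop}\label{prop:lower}
For every prior with a finite mean,
\[
\kappa(\mu)\ge1+\frac{\IE\big(\ell(T_1,1)-\Lambda\big)^+}{\IE\Lambda}.
\]
\end{prop}
\begin{proof}
For $0<\delta<L$ consider the reward function
\[
g(t,x):=\ell(t,1)\,\one_{[\delta,L]}(t)+\delta^{-1}\one_{(L,L+\delta]}(t).
\]
Let $\tau\in\cT$. On $\{\tau\le L\}$ the reward is at most $\ell(\tau,1)\le\ell(\tau,N_\tau)$, which is the posterior mean of $\Lambda$ at $\tau$. On $\{\tau>L\}$ it is at most $(N_{L+\delta}-N_L)/\delta$, whose mean given $\Lambda$ and the past at $L$ is $\Lambda$. Therefore
\[
\IE[G(\tau)]\le\IE[\Lambda;\tau\le L]+\IE[\Lambda;\tau>L],
\]
and so $W\le\IE\Lambda$.

The informed driver may take the first lot if $\delta\le T_1\le L$ and $\ell(T_1,1)>\Lambda$, and otherwise wait for a lot in $(L,L+\delta]$. Waiting is worth $(1-e^{-\Lambda\delta})/\delta\le\Lambda$. Hence
\[
V\ge\IE\Big[\frac{1-e^{-\Lambda\delta}}{\delta}\Big]+\IE\big[(\ell(T_1,1)-\Lambda)^+;\ \delta\le T_1\le L\big].
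\]
Let $\delta\downarrow0$ and $L\uparrow\infty$, and use monotone convergence.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gamma}]
The ratio $\Lambda/\ell(T_1,1)$ is independent of $T_1$ and distributed as $\Gamma_{\alpha+1}/(\alpha+1)$. Thus
\[
\IE\big(\ell(T_1,1)-\Lambda\big)^+=q(\alpha+1)\,\IE[\ell(T_1,1)]=q(\alpha+1)\,\IE\Lambda,
\]
and Proposition~\ref{prop:lower} gives $\kappa(\mu)\ge1+q(\alpha+1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
Fix $\nu\in(0,1)$. For $\eta>0$ let $\mu_\eta$ be the prior with density proportional to $\la^{\nu-2}e^{-\la}$ on $(\eta,\infty)$. It is geometrically log-concave, and its posterior mean satisfies $\ell_\eta(t,1)\to\nu/(1+t)$ as $\eta\downarrow0$. Proposition~\ref{prop:lower} reads
\[
\kappa(\mu_\eta)-1\ge\frac{\int_0^\infty\int_\eta^\infty(\ell_\eta(t,1)-\la)^+\la^{\nu-1}e^{-\la(1+t)}\,d\la\,dt}{\int_\eta^\infty\la^{\nu-1}e^{-\la}\,d\la}.
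\]
The denominator tends to $\Gamma(\nu)$. By Fatou's lemma and \eqref{eq:q},
\[
\liminf_{\eta\downarrow0}\kappa(\mu_\eta)-1\ge q(\nu)\int_0^\infty\frac{\nu}{(1+t)^{\nu+1}}\,dt=q(\nu).
\]
Finally, $q(\nu)\to1$ as $\nu\downarrow0$.
\end{proof}

\section{Arbitrary priors}\label{sec:three}

The rule $\tau^\circ$ combines two rules. The first one takes the first free lot. The second one rejects it and uses its position $T_1$ as an estimate of $1/\la$.

For $s>0$ let $R_s:=(s,\infty)\times[0,1]$, and let $C_s$ be the best part of $R_s$ with area $s$. More precisely, let $y_s$ be the smallest $y\ge0$ for which $\{g>y\}\cap R_s$ has area at most $s$. The set $\{g\ge y_s\}\cap R_s$ has area at least $s$. We let $C_s$ consist of $\{g>y_s\}\cap R_s$ and of as much of $\{g=y_s\}\cap R_s$, taken in the order of position, as is needed to reach the area $s$. Let $\tau'$ be the position of the first lot in $C_{T_1}$.

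\begin{prop}\label{prop:gap}
For all $\la>0$ and $y\ge0$,
\[
P_\la(G_1>y)+2P_\la\big(G(\tau')>y\big)\ge P_\la\big(\max_jG_j>y\big).
\]
\end{prop}
\begin{proof}
Let $D:=\{g>y\}$ and let $m(s)$ be the area of $D\cap R_s$. The function $m$ is Lipschitz continuous and vanishes for $s\ge H$. We have
\[
P_\la\big(\max_jG_j>y\big)=1-e^{-\la m(0)},\qquad P_\la(G_1>y)=\int_0^\infty\la e^{-\la s}\,(-m'(s))\,ds.
\]
Condition on $T_1=s$. If $m(s)>s$, then $C_s\subset D$, and $G(\tau')>y$ as soon as $C_s$ contains a lot. If $m(s)\le s$, then $D\cap R_s\subset C_s$. In this case $G(\tau')>y$ whenever $D\cap R_s$ contains a lot and the rest of $C_s$ contains none. In both cases
\[
P_\la\big(G(\tau')>y\mid T_1=s\big)\ge h(s,m(s)),\qquad h(s,m):=e^{-\la(s-m)^+}\big(1-e^{-\la(s\wedge m)}\big).
\]
Define $\Phi(s,m):=2\int_s^\infty\la e^{-\la r}h(r,m)\,dr$. Splitting the integral at $r=m$ gives
\[
\Phi(0,m)=(1-e^{-\la m})^2+e^{-\la m}(1-e^{-\la m})=1-e^{-\la m}.
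\]
Furthermore $\partial_mh(r,m)=\la e^{-\la(r-m)}\one_{\{r>m\}}$ for $r\ne m$. Hence $\Phi$ is continuously differentiable, with
\[
0\le\partial_m\Phi(s,m)=\la e^{\la m-2\la(s\vee m)}\le\la e^{-\la s}.
\]
It follows that, for a.e.\ $s$,
\[
-\frac{d}{ds}\Phi(s,m(s))\le2\la e^{-\la s}h(s,m(s))+\la e^{-\la s}(-m'(s)).
\]
Since $\Phi(s,0)=0$, integration over $(0,\infty)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\tau^\circ$ be $T_1$ with probability $1/3$ and $\tau'$ with probability $2/3$. The first assertion is Proposition~\ref{prop:gap}. The others follow by integrating over $y$ and $\la$.
\end{proof}

\begin{rem}
Theorems~\ref{thm:two} and~\ref{thm:three} show that the supremum of $\kappa(\mu)$ over all priors lies in $[2,3]$. We have not been able to determine it. Proposition~\ref{prop:bias} holds for every prior with a finite mean, but Lemma~\ref{lem:increment} fails, for example, for priors with two atoms.
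\end{rem}

\section{A comparison with rules that do not learn}\label{sec:nolearn}

We say that a rule \emph{does not learn} if it takes the first lot in a deterministic Borel set $A\subset[0,\infty)\times[0,1]$. This includes every rule obtained by inserting a fixed estimate of the intensity into the informed solution. Let $W^0$ be the supremum of $\IE[G(\tau)]$ over these rules. While $V/W<1+1/e$ for all gamma priors, no such bound holds for $V/W^0$.

\begin{prop}
For the gamma prior with shape $\alpha$ and rate $1$ we have $\sup_gV/W^0\to\infty$ as $\alpha\downarrow0$.
\end{prop}
\begin{proof}
Fix $n\in\IN$ and let $\alpha\le2^{-n-1}$. Define $\la_1<\dots<\la_{n+1}$ by $P(\Lambda>\la_i)=2^{-i}$. Since $P(\Lambda>1)\le\alpha$, all $\la_i$ are at most $1$. Let the street begin with consecutive segments $J_1,\dots,J_n$, where $J_i$ has length $1/\la_i$ and reward $2^i$. The reward is zero afterwards. An informed driver who waits for $J_i$ when $\la_i<\Lambda\le\la_{i+1}$ shows that
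\[
V\ge(1-e^{-1})\sum_{i=1}^n2^i\,2^{-i-1}=(1-e^{-1})\,\frac n2.
\]

Now consider the first lot in a set $A$. We may realize its position as the first $t$ at which the area of $A\cap([0,t]\times[0,1])$ reaches $E/\Lambda$, where $E$ is standard exponential and independent of $\Lambda$. For fixed $E$, this position is nonincreasing in $\Lambda$. Call a stop in $J_i$ \emph{regular} if $\Lambda>\la_i$. The other stops contribute at most
\[
\sum_{i=1}^n2^i\,\IE\Big[\frac{\Lambda}{\la_i};\Lambda\le\la_i\Big]\le\sum_{i=1}^n\frac{2^i\la_i^\alpha}{(\alpha+1)\Gamma(\alpha)}\le\frac{2^{n+1}}{\Gamma(\alpha)}.
\]
To bound the regular stops, fix $E$. If there are any, let $i$ be the largest index such that some value of $\Lambda$ leads to a regular stop in $J_i$. A value $\Lambda\le\la_i$ cannot stop before $J_i$, so it does not lead to a regular stop. Hence regular stops have probability at most $2^{-i}$ and reward at most $2^i$. Altogether $W^0\le1+2^{n+1}/\Gamma(\alpha)$, which tends to $1$ as $\alpha\downarrow0$. Since $n$ was arbitrary, the claim follows.
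\end{proof}

\end{document}
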